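# Sharp Worst-Case Convergence Regions and Rates of the Newton-Based AOR Method with a Diagonal Shift for Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Newton-based accelerated over-relaxation (NAOR) method for $Ax-B|x|=b$ with a diagonal shift $\Omega$. Pairs $(A,B)$ are grouped into classes by two numbers $0<\delta\le\nu<1$. Relative to the positive diagonal of $A$, the number $\nu$ bounds the off-diagonal part of $A$ together with $B$, and $\delta$ bounds the asymmetry of $A$ together with $B$. Up to diagonal scaling, these classes contain every pair covered by the $H_+$-matrix theorem of Chen, Peng and Yu. For each class we give an explicit parameter region of global convergence, with an error bound independent of the dimension. When $\Omega$ is proportional to the diagonal of $A$, we prove that the region is the largest possible for the class, apart from its boundary, and we determine the worst-case convergence factor $R$. An explicit choice of parameters gives $1-R\ge(1-\nu)/\sqrt{1-\nu+\delta}$, which is within a factor of two of the best proportional choice in the region. The proportional choices allowed by the theorem of Chen, Peng and Yu give only $1-R<2(1-\nu)$.

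**Keywords:** Newton-based AOR; generalized absolute value equation; convergence region; worst-case convergence factor

## 1. Introduction

This paper concerns the generalized absolute value equation (GAVE)

$$Ax-B|x|=b, \tag{1}$$

in which $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ are given and $|x|$ is taken entry by entry. The equation goes back to Rohn [1] and includes reformulations of the linear complementarity problem [2]. A survey is given in [3].

Among the solvers for large sparse problems are the Newton-based matrix splitting methods of Zhou, Wu and Li [4]. Write $A=D_A-L-U$, with $D_A$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. The AOR member of their family is the following.

**Method 1** (The NAOR method [4]). Choose real numbers $\alpha\ne0$ and $\beta$, put $M=(D_A-\beta L)/\alpha$ and $N=M-A$, and choose $\Omega$ with $M+\Omega$ nonsingular. Starting from $x^{(0)}\in\mathbb R^n$, compute

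$$x^{(k+1)}=x^{(k)}-(M+\Omega)^{-1}\big(Ax^{(k)}-B|x^{(k)}|-b\big),\qquad k=0,1,2,\dots \tag{2}$$

The choices $\alpha=\beta$, $\alpha=\beta=1$ and $(\alpha,\beta)=(1,0)$ are called the NSOR, NGS and NJ methods.

Throughout, $A$ has positive diagonal entries and $\Omega$ is a real diagonal matrix. We set

$$t=\frac\beta\alpha,\qquad p_i=\frac1\alpha+\frac{\Omega_{ii}}{a_{ii}},\qquad \kappa=\max\{1,|2t-1|\},\qquad \rho_0=\rho\big(D_A^{-1}(|L|+|U|+|B|)\big),$$

where $\rho(\cdot)$ is the spectral radius. Then $M+\Omega=\operatorname{diag}(p_i)D_A-tL$, so $1/p_i$ is the effective relaxation factor of row $i$.

Chen, Peng and Yu [5, Theorem 1] proved convergence when $A$ is an $H_+$-matrix, $\rho_0<1$, $\alpha>0$, $\Omega$ has positive diagonal, and

$$p_i\ge1\quad(1\le i\le n),\qquad 0\le t<\frac{1+\rho_0}{2\rho_0}. \tag{3}$$

They left open the choice of optimal parameters and a proof of rates independent of the problem size. Later work includes relaxed and generalized splittings [6,7] and maximum-based iterations [8]. For (2) itself, general sufficient conditions are

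$$\rho\big(|(M+\Omega)^{-1}|(|N+\Omega|+|B|)\big)<1\quad\text{or}\quad\|(M+\Omega)^{-1}(N+\Omega)\|_2+\|(M+\Omega)^{-1}B\|_2<1; \tag{4}$$

see [4, Corollary 4.1] and [7, Corollary 3.4].

Although (3) permits large $\alpha$, it never permits an effective relaxation factor above one. The conditions (4) estimate one step at a time, and they can fail under over-relaxation even for $n=2$ (Example 2). We estimate the whole error sequence at once, on classes $\mathcal K(\nu,\delta)$ that distinguish the symmetric coupling in $A$ from the rest of the equation. This gives the following results.

(i) An explicit convergence region holds on each class. The result contains [5, Theorem 1], covers some pairs with $\rho_0>1$, and admits effective relaxation factors close to two when $\delta$ is small.

(ii) For $\Omega$ proportional to $D_A$, the region is exact for the class up to its boundary, and the accompanying convergence factor is exact in the worst case.

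(iii) Among such $\Omega$ and all $\alpha,\beta$ in the region, an explicit choice maximizes the gap between this factor and one to within a factor of two.

Several ingredients are classical. For linear systems, the AOR method is due to Hadjidimos [9], and sufficient regions for $H$-matrices appear in [10]. The parameter in (iii) is Young's [11]. As $\delta\to0$, its convergence factor tends to Kahan's bound for Stieltjes matrices [12,13]. Fields of values were applied to SOR in [14]. Our convergence proof uses the small-gain argument of control theory [15] (see [16] for related analyses of algorithms) and a summation argument of Datko [17]. The extremal examples use approximate eigenvectors of Toeplitz matrices, in the spirit of [18]. To our knowledge, the two-parameter threshold, its sharpness and the resulting rates for the GAVE are new.

Section 2 defines the classes and proves two lemmas. Section 3 contains the convergence theorem, its sharpness and the choice of parameters. Examples follow in Section 4 and concluding remarks in Section 5.

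## 2. Preliminaries

We write $u^H$ for the conjugate transpose, $\mathrm i$ for the imaginary unit, $\mathbf 1$ for the vector of ones, and $\|x\|_D=\|D_A^{1/2}x\|_2$. The numerical radius $w(G)=\max\{|u^HGu|:u\in\mathbb C^n,\ \|u\|_2=1\}$ satisfies $\|G\|_2\le2w(G)$. A matrix $A$ with positive diagonal is an $H_+$-matrix exactly when $\rho(D_A^{-1}(|L|+|U|))<1$. In particular, this holds when $\rho_0<1$.

Let $X,Y$ be positive diagonal matrices. Replacing $(A,B,\Omega,b)$ by $(XAY,XBY,X\Omega Y,Xb)$ is called a *scaling*. It preserves $t$ and the $p_i$, and it turns an NAOR sequence $x^{(k)}$ into the NAOR sequence $Y^{-1}x^{(k)}$. Convergence is therefore unaffected by scaling.

From now on,

$$0<\delta\le\nu<1,\qquad \mu=\nu-\delta .$$

**Definition 1.** The pair $(A,B)$ belongs to $\mathcal K(\nu,\delta)$ if there are a real matrix $S$ and nonnegative diagonal matrices $\Gamma_1,\Gamma_2$ such that, for all $u,v\in\mathbb C^n$,

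$$|u^HBv|\le u^H\Gamma_1u+v^H\Gamma_2v, \tag{5}$$

$$q(u)\le\delta\,u^HD_Au,\qquad 2|u^HSu|+q(u)\le\nu\,u^HD_Au, \tag{6}$$

where $q(u)=|u^H(L-S)u|+|u^H(U-S^T)u|+u^H(\Gamma_1+\Gamma_2)u$.

The class contains pairs of every order $n$, and it is invariant under scalings with $X=Y$. The first lemma gives practical tests for membership. Put

$$c_i=\tfrac12\sum_{j\ne i}(|a_{ij}|+|a_{ji}|)+\tfrac12\sum_j(|b_{ij}|+|b_{ji}|),\qquad d_i=\tfrac12\sum_j\big(|a_{ij}-a_{ji}|+|b_{ij}|+|b_{ji}|\big),$$

and write $\hat G=D_A^{-1/2}GD_A^{-1/2}$ for any matrix $G$.

**Lemma 1.**

*(i) If $c_i\le\nu a_{ii}$ and $d_i\le\delta a_{ii}$ for all $i$, then $(A,B)\in\mathcal K(\nu,\delta)$.*

*(ii) If $w(\hat L+\hat U^T)\le\mu$ and $w(\hat L-\hat U^T)+\|\hat B\|_2\le\delta$, then $(A,B)\in\mathcal K(\nu,\delta)$. For symmetric $A$ it suffices that $\rho(D_A^{-1}(|L|+|U|))\le\mu$ and $\|\hat B\|_2\le\delta$.*

*(iii) If $\rho_0<\nu$, then some scaling of $(A,B)$ satisfies (i) with $\delta=\nu$.*

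**Proof.** (i) For $i>j$ with $a_{ij}a_{ji}>0$, let $s_{ij}$ be whichever of $-a_{ij},-a_{ji}$ has the smaller modulus. Let all other entries of $S$ vanish. For $i>j$ we then have

$$|a_{ij}+s_{ij}|+|a_{ji}+s_{ij}|=|a_{ij}-a_{ji}|,\qquad 2|s_{ij}|+|a_{ij}-a_{ji}|=|a_{ij}|+|a_{ji}|.$$

Let the diagonals of $\Gamma_1$ and $\Gamma_2$ be half the row sums and half the column sums of $|B|$, respectively. The inequality $2|u_i||v_j|\le|u_i|^2+|v_j|^2$ gives (5). It also gives $q(u)\le\sum d_i|u_i|^2$ and $2|u^HSu|+q(u)\le\sum c_i|u_i|^2$.

(ii) Take $S=(L+U^T)/2$ and $\Gamma_1=\Gamma_2=\frac12\|\hat B\|_2D_A$. Then (5) holds and $q(u)=|u^H(L-U^T)u|+\|\hat B\|_2\,u^HD_Au$, which gives (6). For symmetric $A$, use $U^T=L$ and $2|u^H\hat Lu|\le|u|^T(|\hat L|+|\hat U|)|u|$.

(iii) Let $G=D_A^{-1}(|L|+|U|+|B|)$. By the Neumann series, $u=(\nu I-G^T)^{-1}\mathbf 1$ and $v=(\nu I-G)^{-1}\mathbf 1$ are positive. They satisfy $G^Tu\le\nu u$ and $Gv\le\nu v$. Scale with $X=\operatorname{diag}(u)D_A^{-1}$ and $Y=\operatorname{diag}(v)$. The new diagonal entries of $A$ are $u_iv_i$, and the new pair has

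$$d_i\le c_i=\tfrac12\big(u_i(Gv)_i+v_i(G^Tu)_i\big)\le\nu u_iv_i.\qquad\square$$

The convergence region will be described by the threshold

$$\sigma(t)=\max_{|\xi|\le\mu}\left\{(t-1)\xi+\delta\sqrt{\kappa^2+\frac{t^2(\mu^2-\xi^2)}{(1-\xi)^2-\delta^2}}\right\}. \tag{7}$$

The denominator is positive because $\mu+\delta<1$. Taking $\xi=\pm\mu$ shows that $\sigma(t)\ge|t-1|\mu+\delta\kappa>0$.

To describe the rate, let $\ell(z)=1+t(z-1)$, $m(z)=\max\{1,|\ell(z)|\}$ and

$$f(z;p,\zeta)=1+p(z-1)-\ell(z)\zeta-\bar\zeta=(z-1)(p-t\zeta)+1-2\operatorname{Re}\zeta .$$

For $p>0$ define

$$\Sigma(p,t)=\big\{z\in\mathbb C:\ |f(z;p,\zeta)|\le\delta m(z)\text{ for some }\zeta\in\mathbb C,\ |\zeta|\le\mu/2\big\},\qquad R(p,t)=\sup_{z\in\Sigma(p,t)}|z|. \tag{8}$$

This set is closed and contains $1-1/p$.

**Lemma 2.**

*(i) If $2p-1>\sigma(t)$, then $\Sigma(p,t)$ lies in the open unit disc.*

*(ii) If $0<2p-1<\sigma(t)$, then $|f(z;p,\zeta)|<\delta m(z)$ for some $z\neq1$ with $|z|=1$ and some $|\zeta|\le\mu/2$.*

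*(iii) If $\delta=\nu$, then $\sigma(t)=\nu\kappa$. In general, $\sigma(0)=\nu$ and*

$$\sigma(1)=\frac{\sqrt{(1+\delta)^2-\mu^2}-\sqrt{(1-\delta)^2-\mu^2}}2\le\frac{\delta}{\sqrt{1-\mu}}<\sqrt\delta . \tag{9}$$

**Proof.** Write $2\zeta=\xi+\mathrm i\eta$, $a=1-\xi>\delta$ and $g=2p-1-(t-1)\xi$. Note that $\sigma(t)$ is the maximum over $\xi^2+\eta^2\le\mu^2$ of

$$\Phi(\xi,\eta,\delta)=(t-1)\xi+\delta\sqrt{\kappa^2+\frac{t^2\eta^2}{(1-\xi)^2-\delta^2}} .$$

For $|z|\ge1$, $z\ne1$, put $\tau=(z+1)/(z-1)=\tau_1+\mathrm i\tau_2$. Then $\tau_1\ge0$, with equality exactly when $|z|=1$. Since $\tau-1=2/(z-1)$,

$$(\tau-1)f(z;p,\zeta)=a\tau+g-\mathrm it\eta,\qquad |\tau-1|\,m(z)=\max\{|\tau-1|,|\tau+2t-1|\}.$$

The square of the last maximum is at most $(\tau_1+\kappa)^2+\tau_2^2$. Completing the square in $\tau_2$ gives

$$|\tau-1|^2\big(|f|^2-\delta^2m^2\big)\ge(a\tau_1+g)^2-\delta^2(\tau_1+\kappa)^2-\frac{\delta^2t^2\eta^2}{a^2-\delta^2}+(a^2-\delta^2)\Big(\tau_2-\frac{at\eta}{a^2-\delta^2}\Big)^2, \tag{10}$$

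with equality when $\tau_1=0$.

(i) The hypothesis gives $g>\delta\sqrt{\kappa^2+t^2\eta^2/(a^2-\delta^2)}\ge\delta\kappa$. As $a>\delta$ and $\tau_1\ge0$, we have $(a\tau_1+g)^2-\delta^2(\tau_1+\kappa)^2\ge g^2-\delta^2\kappa^2$. Hence the right side of (10) is positive and $z\notin\Sigma(p,t)$. At $z=1$ we have $f=a>\delta=\delta m(1)$, so $1\notin\Sigma(p,t)$ as well.

(ii) Let $(\xi_0,\eta_0)$ maximize $\Phi$. The function $\lambda\mapsto\Phi(\lambda\xi_0,\lambda\eta_0,\lambda\delta)$ is continuous on $[0,1]$, with end values $0$ and $\sigma(t)$. It therefore equals $2p-1$ at some $\lambda\in(0,1)$. Use (10) with $(\xi,\eta,\delta)$ replaced by $(\lambda\xi_0,\lambda\eta_0,\lambda\delta)$. Take $\tau_1=0$, and choose $\tau_2$ so that the last square vanishes. The right side is then zero. Thus $z=(\tau+1)/(\tau-1)$ satisfies $|f|=\lambda\delta m(z)<\delta m(z)$.

(iii) The first two values are immediate from (7). For $t=1$, put $K=1+\delta^2-\mu^2$ and $s_\pm=\frac12(\sqrt{K+2\delta}\pm\sqrt{K-2\delta})$. Then $s_+s_-=\delta$ and $s_+^2+s_-^2=K$. The square of the expression maximized in (7) is

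$$\frac{\delta^2(2a-K)}{a^2-\delta^2}=s_-^2-\frac{s_-^2(a-s_+^2)^2}{a^2-\delta^2}.$$

We have $s_+\le\frac12((1+\delta)+(1-\delta))=1$. Moreover, $s_+^2$ is the larger root of $a^2-Ka+\delta^2$, whose value at $a=1-\mu$ is $\mu(\delta^2-(1-\mu)^2)\le0$. Hence $s_+^2\in[1-\mu,1]$ is an admissible value of $a$. It follows that $\sigma(1)=s_-=\delta/s_+\le\delta/\sqrt{1-\mu}$. The last inequality in (9) holds because $\delta<1-\mu$. $\square$

## 3. Sharp Convergence Theorem

We first prove convergence, then show that the region and the rate cannot be improved, and finally choose the parameters.

**Theorem 1.** *Let $(A,B)\in\mathcal K(\nu,\delta)$, let $\Omega$ be diagonal, and put $p_-=\min_ip_i$ and $p_+=\max_ip_i$.*

*(i) Suppose that*

$$2p_--1>\sigma(\beta/\alpha). \tag{11}$$

*Then (1) has a unique solution $x^*$, and the NAOR method converges to it from every initial vector. Moreover, $R_*:=\sup_{p_-\le p\le p_+}R(p,t)<1$, and for every $r\in(R_*,1)$,*

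$$\|x^{(k)}-x^*\|_D\le C\,r^k\,\|x^{(0)}-x^*\|_D\qquad(k\ge0), \tag{12}$$

*where $C$ depends only on $\nu,\delta,t,p_-,p_+$ and $r$.*

*(ii) For the NSOR method, these conclusions hold if $0<1/p_i<2/(1+\sigma(1))$ for all $i$, with $\sigma(1)$ given by (9). In particular, they hold if $0<1/p_i\le2/(1+\sqrt\delta)$ for all $i$.*

*(iii) They hold for the NGS method if $2\Omega_{ii}>(\sigma(1)-1)a_{ii}$ for all $i$, and for the NJ method if $2\Omega_{ii}>(\nu-1)a_{ii}$ for all $i$.*

**Proof.** Parts (ii) and (iii) follow from (i) and Lemma 2(iii). To prove (i), scale with $X=Y=D_A^{-1/2}$, so that $D_A=I$ and $\|\cdot\|_D=\|\cdot\|_2$.

By (11), $p_->1/2$, so $P:=M+\Omega=\operatorname{diag}(p_i)-tL$ is nonsingular. By (6), $w(L)\le\nu<1$, and hence $\|P\|_2\le c_0:=p_++2|t|$. The function

$$\varphi(z)=\min\big\{|f(z;p,\zeta)|:\ p_-\le p\le p_+,\ |\zeta|\le\mu/2\big\}-\delta m(z)$$

is continuous. The closed set $\{\varphi\le0\}$ is the union of the sets $\Sigma(p,t)$ for $p_-\le p\le p_+$, and it lies in the open unit disc by Lemma 2(i). Thus $R_*<1$, and $\varphi(z)>0$ for $|z|>R_*$.

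*Step 1: A quadratic form estimate.* Let

$$T(z)=(z-1)P+A=I+(z-1)\operatorname{diag}(p_i)-\ell(z)L-U .$$

We claim that

$$|u^HT(z)u|\ge\varphi(z)\|u\|_2^2+u^H(\Gamma_1+\Gamma_2)u\qquad(u\in\mathbb C^n). \tag{13}$$

We may take $\|u\|_2=1$. Put $p=\sum p_i|u_i|^2\in[p_-,p_+]$ and $\zeta_0=u^HSu$. Since $S$ is real, $u^HS^Tu=\bar\zeta_0$. Therefore

$$u^HT(z)u=f(z;p,\zeta_0)-\ell(z)\,u^H(L-S)u-u^H(U-S^T)u .$$

Let $\zeta$ be the point of the disc $|\zeta|\le\mu/2$ nearest to $\zeta_0$. Then $2|\zeta_0-\zeta|=\max\{0,2|\zeta_0|-\mu\}$, so the two inequalities in (6) give $2|\zeta_0-\zeta|+q(u)\le\delta$. Also $|f(z;p,\zeta_0)-f(z;p,\zeta)|\le2m(z)|\zeta_0-\zeta|$. Consequently,

$$|u^HT(z)u|\ge|f(z;p,\zeta)|-m(z)\big(\delta-u^H(\Gamma_1+\Gamma_2)u\big).$$

Since $m(z)\ge1$, this proves (13).

*Step 2: A weighted sum of errors.* Let $x^{(k)}$ and $\tilde x^{(k)}$ be any two sequences satisfying (2). Put $e^{(k)}=x^{(k)}-\tilde x^{(k)}$ and $y^{(k)}=|x^{(k)}|-|\tilde x^{(k)}|$. Then

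$$P(e^{(k+1)}-e^{(k)})+Ae^{(k)}=By^{(k)},\qquad |y^{(k)}|\le|e^{(k)}|. \tag{14}$$

The iteration map is Lipschitz, so $r_e:=\limsup_k\|e^{(k)}\|_2^{1/k}$ is finite. Fix $r>\max\{r_e,R_*\}$. On $|z|=r$, the series $E(z)=\sum_{k\ge0}e^{(k)}z^{-k}$ and $V(z)=\sum_{k\ge0}y^{(k)}z^{-k}$ converge absolutely. By (14),

$$T(z)E(z)=BV(z)+zPe^{(0)} .$$

Multiply by $E(z)^H$ and apply (13) and (5). With $\varphi_r=\min_{|z|=r}\varphi(z)>0$, we obtain

$$\varphi_r\|E\|_2^2+E^H\Gamma_2E\le V^H\Gamma_2V+rc_0\|e^{(0)}\|_2\|E\|_2 .$$

Average this over the circle. By Parseval's identity, the mean of $V^H\Gamma_2V$ is $\sum_kr^{-2k}(y^{(k)})^T\Gamma_2y^{(k)}$. Because $\Gamma_2$ is nonnegative and diagonal, (14) shows that this is at most the mean of $E^H\Gamma_2E$. These two terms can thus be dropped. The Cauchy–Schwarz inequality and Parseval's identity then yield

$$\sum_{k\ge0}r^{-2k}\|e^{(k)}\|_2^2\le C(r)^2\|e^{(0)}\|_2^2,\qquad C(r)=\frac{rc_0}{\varphi_r}. \tag{15}$$

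The function $C(r)$ is continuous for $r>R_*$.

*Step 3: We have $r_e\le R_*$.* Suppose that $r_e>R_*$. Apply (15) to the two sequences started at index $j$, which have the same $r_e$, and let $r\downarrow r_e$. With $C_1=\max\{2,C(r_e)\}$, monotone convergence gives

$$\theta_j:=\sum_{k\ge j}r_e^{-2k}\|e^{(k)}\|_2^2\le C_1^2\,r_e^{-2j}\|e^{(j)}\|_2^2=C_1^2(\theta_j-\theta_{j+1}).$$

Hence $r_e^{-2j}\|e^{(j)}\|_2^2\le\theta_j\le(1-C_1^{-2})^j\theta_0$. This gives $r_e\le r_e(1-C_1^{-2})^{1/2}$, a contradiction. So (15) holds for every $r>R_*$, and

$$\|e^{(k)}\|_2\le C(r)\,r^k\|e^{(0)}\|_2. \tag{16}$$

*Step 4: Conclusion.* Take $r\in(R_*,1)$ and $\tilde x^{(k)}=x^{(k+1)}$. By (16), $x^{(k)}$ is a Cauchy sequence, and its limit $x^*$ solves (1). Solutions of (1) give constant sequences in (2), so (16) also proves uniqueness. Taking $\tilde x^{(k)}=x^*$ gives (12). $\square$

**Corollary 1.** *Let $A$ be an $H_+$-matrix with $\rho_0<1$, and let $\Omega$ be diagonal. The NAOR method converges from every initial vector if*

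$$\frac2\alpha+\frac{2\Omega_{ii}}{a_{ii}}-1>\rho_0\max\Big\{1,\Big|\frac{2\beta}\alpha-1\Big|\Big\}\qquad(1\le i\le n). \tag{17}$$

**Proof.** Choose $\nu\in(\rho_0,1)$ with $\nu\kappa<2p_--1$. Apply Lemma 1(iii), Lemma 2(iii) and Theorem 1 with $\delta=\nu$. $\square$

The next theorem shows that Theorem 1 is sharp for every $(\nu,\delta)$, even among pairs that also satisfy the matrix hypothesis of [5].

**Theorem 2.** *Fix real numbers $\alpha\ne0$, $\beta$ and $\omega$ with $p=1/\alpha+\omega\ne0$, and let $\Omega=\omega D_A$. Each assertion below holds for some GAVE that satisfies the hypotheses of Lemma 1(i) and has $\rho_0\le\nu$.*

*(i) If $2p-1<\sigma(t)$, some NAOR sequence does not converge.*

*(ii) If $2p-1>\sigma(t)$ and $0\le r<R(p,t)$ is given, some NAOR sequence with $x^{(0)}\ne x^*$ satisfies $\|x^{(k)}-x^*\|_D\ge r^k\|x^{(0)}-x^*\|_D$ for all $k$.*

**Proof.** We begin with a construction. Suppose that

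$$|z|\le1,\qquad|\zeta|\le\mu/2,\qquad|f(z;p,\zeta)|<\delta m(z). \tag{18}$$

Write $\zeta=he^{-\mathrm i\vartheta}$ with $h\ge0$. The last inequality is strict, so we may assume that $\vartheta/\pi$ is irrational. Choose $\iota\in\{0,1\}$ so that $c=1+\iota t(z-1)$ has modulus $m(z)$. Put $\gamma=f(z;p,\zeta)/c$ and $\varepsilon=(\delta-|\gamma|)/4>0$. The powers of $e^{-\mathrm i\vartheta}$ are dense in the unit circle, so there is an integer $d\ge2$ with

$$m(z)\,\big|\gamma-|\gamma|e^{-\mathrm id\vartheta}\big|<\varepsilon .$$

Let $Z$ be the lower shift matrix of order $n_0>d$, and set

$$L_0=hZ+\iota|\gamma|Z^d,\qquad U_0=hZ^T,\qquad B_0=(1-\iota)|\gamma|Z^d,\qquad u_j=e^{\mathrm ij\vartheta}\sin\frac{\pi j}{n_0+1}\quad(1\le j\le n_0).$$

Each of $Zu-e^{-\mathrm i\vartheta}u$, $Z^Tu-e^{\mathrm i\vartheta}u$ and $Z^du-e^{-\mathrm id\vartheta}u$ has maximum norm at most $\pi d/(n_0+1)$. Thus, in that norm,

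$$g:=\big((1+p(z-1))I-\ell(z)L_0-U_0-B_0\big)u=c\big(\gamma-|\gamma|e^{-\mathrm id\vartheta}\big)u+O(1/n_0).$$

Fix $n_0$ so large that $\|g\|_\infty\le\varepsilon$. Let $\mathbf u=(u^T,\mathrm iu^T)^T$ and $\mathbf g=(g^T,\mathrm ig^T)^T$. Then $\mathbf u^T\mathbf u=0$ and $\mathbf u^H\mathbf u=n_0+1$. The real matrix

$$\Delta=\frac{\mathbf g\mathbf u^H+\bar{\mathbf g}\mathbf u^T}{n_0+1}$$

satisfies $\Delta\mathbf u=\mathbf g$, and all row and column sums of $|\Delta|$ are at most $4\varepsilon$. Define

$$A=(I-L_0-U_0)\oplus(I-L_0-U_0),\qquad B=(B_0\oplus B_0)+\Delta,\qquad b=(A-B)\mathbf 1 .$$

Here $D_A=I$ and $d_i\le|\gamma|+4\varepsilon=\delta$. All row and column sums of $|L|+|U|+|B|$ are at most $2h+\delta\le\nu$. Hence Lemma 1(i) applies and $\rho_0\le\nu$.

By construction, $\big((z-1)(M+\Omega)+A-B\big)\mathbf u=0$. The vectors

$$x^{(k)}=\mathbf 1+\operatorname{Re}(z^k\mathbf u)$$

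are nonnegative, so they satisfy (2). The vector $\mathbf 1$ solves (1). Since $\mathbf u^T\mathbf u=0$,

$$\|x^{(k)}-\mathbf 1\|_2=|z|^k\sqrt{\tfrac{n_0+1}2},\qquad\|x^{(k+1)}-x^{(k)}\|_2=|z-1|\,|z|^k\sqrt{\tfrac{n_0+1}2}. \tag{19}$$

(i) If $2p-1>0$, Lemma 2(ii) provides (18) with $|z|=1$ and $z\ne1$. By (19), the sequence does not converge. If $2p-1\le0$, take $n=1$, $A=1$, $B=b=0$ and $x^{(0)}=1$. Then $x^{(k)}=(1-1/p)^k$ does not converge.

(ii) Take $z_0\in\Sigma(p,t)$ with $|z_0|=R(p,t)$. There are $|\zeta|\le\mu/2$, $|\gamma|\le\delta$ and $\iota\in\{0,1\}$ with $f(z_0;p,\zeta)=\gamma(1+\iota t(z_0-1))$, that is,

$$(z_0-1)(p-t\zeta-\iota t\gamma)=-(1-2\operatorname{Re}\zeta-\gamma).$$

The right side is nonzero because $\nu<1$, so the coefficient of $z_0-1$ is nonzero too. Replace $\gamma$ by $\lambda\gamma$ with $\lambda<1$ close to $1$. The solution $z$ of the new equation is close to $z_0$, so it satisfies (18) and $|z|>r$. Now apply (19), noting that $x^*=\mathbf 1$ by Theorem 1. $\square$

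By Theorems 1 and 2, when $\Omega=\omega D_A$ and $2p-1>\sigma(t)$, the number $R(p,t)$ is exactly the worst-case convergence factor on $\mathcal K(\nu,\delta)$.

**Theorem 3.** *Let $p_b=\frac12\big(1+\sqrt{1-\mu^2}\big)$.*

*(i) For $p\ge p_b$ we have $2p-1>\sigma(1)$ and*

$$R(p,1)=1-\frac{1-\nu}{p-\mu/2}.$$

*In particular, the choice*

$$\alpha=\beta=2,\qquad\Omega=\tfrac12\sqrt{1-\mu^2}\,D_A \tag{20}$$

*has the worst-case factor $R_b=R(p_b,1)$, and*

$$1-R_b=\frac{2(1-\nu)}{1-\mu+\sqrt{1-\mu^2}}\ge\frac{1-\nu}{\sqrt{1-\nu+\delta}} .$$

*(ii) For all $p,t$ with $2p-1>\sigma(t)$,*

$$1-R(p,t)\le\frac{2(1-\nu)}{\sqrt{1-\nu+\delta}} .$$

*(iii) If $p\ge1$ and $0\le t<(1+\nu)/(2\nu)$, as in (3), then $1-R(p,t)<2(1-\nu)$.*

**Proof.** (i) By (9), $\sigma(1)<\sqrt\delta<\sqrt{1-\mu^2}=2p_b-1$. For $t=1$ we have $f=z(p-\zeta)-(p-1+\bar\zeta)$. The real Möbius map $\zeta\mapsto(p-1+\zeta)/(p-\zeta)$ sends the disc $|\zeta|\le\mu/2$ onto the disc with diameter $[k_-,k_+]$, where

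$$k_\pm=\frac{p-1\pm\mu/2}{p\mp\mu/2},\qquad k_++k_-=\frac{2p(p-1)+\mu^2/2}{p^2-\mu^2/4}\ge0\quad\text{for }p\ge p_b .$$

Its modulus on that disc is therefore at most $k_+$. So every $z\in\Sigma(p,1)$ satisfies

$$|z|\le k_++\frac{\delta\max\{1,|z|\}}{p-\mu/2}\le r_p\max\{1,|z|\},\qquad r_p:=1-\frac{1-\nu}{p-\mu/2}<1 .$$

This forces $|z|\le r_p$. Since $f(r_p;p,\mu/2)=\delta$, the bound is attained. Finally,

$$2p_b-\mu=\sqrt{1-\mu}\,\big(\sqrt{1-\mu}+\sqrt{1+\mu}\big)\le2\sqrt{1-\mu},\qquad 1-\mu=1-\nu+\delta .$$

(ii) Let $r=R(p,t)<1$. For $|\zeta|\le\mu/2$ put $Q=p-t\zeta$ and $a=1-2\operatorname{Re}\zeta$. Since $2p>1+|t-1|\mu>|t|\mu$, we have $\operatorname{Re}Q>0$. The disc $\{z:|(z-1)Q+a|\le\delta\}$ lies in $\Sigma(p,t)$, so

$$|Q-a|+\delta\le r|Q|. \tag{21}$$

Put $a_0=1-\mu$, $y=\frac12\sqrt{a_0}$ and $\chi=(1-r)y+\delta$. The assertion is equivalent to $\chi\le a_0$. Let $Q_\pm=p\mp t\mu/2>0$. Taking $\zeta=\pm\mu/2$ in (21) gives

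$$(1-r)Q_++\delta\le a_0,\qquad Q_->\tfrac12(1+\mu)\ge y. \tag{22}$$

*Case 1: $Q_+\ge y$.* The first inequality in (22) gives $\chi\le a_0$.

*Case 2: $Q_+<y$.* Now $t\mu=Q_--Q_+>0$, and by continuity some $\zeta$ with $|\zeta|=\mu/2$ has $|Q|=y$. For this $\zeta$, (21) reads $\chi\le y-|Q-a|$. If $y\le a_0$, we are done. Assume then that $a_0<y$, which means $y<1/4$. It suffices to prove $|Q-a|\ge y-a_0$. After squaring, this becomes

$$a\,(2\operatorname{Re}Q-a)\le a_0g_0,\qquad g_0:=2y-a_0>0. \tag{23}$$

Let $v=a-a_0\ge0$. From $|Q|^2=Q_+^2+ptv$ and $Q_-^2-Q_+^2=2pt\mu$, and from $2\operatorname{Re}Q=2Q_++tv$, we get

$$v=\frac{2\mu(y^2-Q_+^2)}{Q_-^2-Q_+^2},\qquad2\operatorname{Re}Q-a=g_0-2(y-Q_+)+(t-1)v .$$

By (22), $\mu\le Q_-^2$ and $0<1-4y\le1-2y/Q_-$. Hence $\mu(1-4y)\le Q_-^2-2yQ_-$. Together with $Q_+^2\le2yQ_+$, this gives

$$\mu(1-4y)+2y(Q_--Q_+)\le Q_-^2-Q_+^2 .$$

Since $g_0/a_0=1/(2y)-1$, it follows that

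$$v\Big(\frac{g_0}{a_0}+t-1\Big)=\frac{v}{2y\mu}\Big(\mu(1-4y)+2y(Q_--Q_+)\Big)\le\frac{y^2-Q_+^2}{y}\le2(y-Q_+).$$

Equivalently, $a/a_0+(2\operatorname{Re}Q-a)/g_0\le2$. The first summand is positive, so the product of the two is at most $(a/a_0)(2-a/a_0)\le1$. This proves (23).

(iii) Here $p-t\mu/2>1/2$. The point $z=1-(1-\nu)/(p-t\mu/2)$ satisfies $f(z;p,\mu/2)=\delta$, so it lies in $\Sigma(p,t)$. Hence $R(p,t)\ge z>1-2(1-\nu)$. $\square$

**Remark 1.** The results compare with those of [4,5] as follows.

(i) Condition (3) implies $\rho_0\kappa<1\le2p_i-1$, so Corollary 1 contains [5, Theorem 1]. The conditions of [4, Theorem 4.5], in the form given in [5, Remark 1], imply $\rho_0\kappa<2/\alpha-1$. For positive diagonal $\Omega$ they are therefore also contained in (17). Unlike these conditions, (17) admits every real ratio $\beta/\alpha$ once $\Omega$ is large enough.

(ii) Corollary 1 uses only the least favourable case $\delta=\nu$, and Theorem 2 shows that going further requires more information than a bound on $\rho_0$. The number $\delta$ supplies such information under a mild condition. Suppose that every index $i$ has some $j\ne i$ with $a_{ij}a_{ji}>0$. Then $d_i<c_i$ after any scaling, so the scaled pair in Lemma 1(iii) admits some $\delta<\nu$. In that case (9) gives $\sigma(1)\le\delta/(1-\mu)<\nu$.

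(iii) Theorem 1 does not require $\rho_0<1$. For example, let $A=I$ and $B=\delta n^{-1/2}H$ with $H$ a Hadamard matrix. Lemma 1(ii) applies, while $\rho_0=\delta\sqrt n$.

(iv) As $\delta\to0$ with $\mu$ fixed, Theorem 1(ii) tends to the Ostrowski–Reich interval $(0,2)$. Also $R_b\to\sqrt{\omega_b-1}$, where $\omega_b=1/p_b$ is Young's parameter, and this limit is Kahan's bound [11–13]. Theorems 1–3 quantify how these linear results change under asymmetry and under a term $B|x|$ with no symmetry or sign pattern.

## 4. Examples

All numbers in this section are evaluations of the formulas above, not the output of experiments.

Table 1 shows the effect of $\delta$ for $\nu=0.99$. For comparison, (3) requires $1/p_i\le1$, and by Theorem 3(iii) it leaves $R(p,t)>0.98$ in every column.

**Table 1.** The NSOR limit on the effective relaxation factor, and the worst-case factor of (20), for $\nu=0.99$.

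| $\delta$ | 0.99 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| $2/(1+\sigma(1))$ | 1.005 | 1.205 | 1.592 | 1.901 |
| $R_b$ | 0.9900 | 0.9855 | 0.9647 | 0.9087 |

**Example 1.** Let $A$ be the five-point Laplacian on an $s\times s$ grid, $s\ge3$, in the natural ordering and with $D_A=4I$. Let $B$ be any real matrix with $\|B\|_2\le\frac12\lambda_{\min}(A)$. Lemma 1(ii) applies with $\mu=\cos\frac\pi{s+1}$ and $\delta=1-\nu=(1-\mu)/2$. The choice (20) therefore converges globally, with factor at most

$$R_b=\Big(1+\tan\frac{\pi}{2(s+1)}\Big)^{-1}=1-\frac{\pi}{2s}+O(s^{-2}).$$

No choice allowed by (3) achieves this order for all such $B$, even with a general diagonal $\Omega$. To see this, take $B=4\delta I$, so that $\rho_0=\nu$, and assume (3). Put $\varepsilon=3(1-\nu)$. Then $t\mu<1$, and $t\varepsilon\le3/4$ because $\nu>0.85$.

For $z\in[1-\varepsilon,1]$, weight the grid point $(i,j)$ by $\ell(z)^{(i+j)/2}$. This shows that $\frac14\big((z-1)(M+\Omega)+A-B\big)$ is diagonally similar to the symmetric matrix

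$$(1-\delta)I+(z-1)\operatorname{diag}(p_i)-\tfrac14\sqrt{\ell(z)}\,(L+U).$$

At $z=1$ its least eigenvalue is $1-\nu>0$. At $z=1-\varepsilon$ its least eigenvalue is at most

$$1-\nu-\varepsilon+\frac{\mu t\varepsilon}{1+\sqrt{1-t\varepsilon}}\le1-\nu-\frac\varepsilon3=0 .$$

So for some $z\in[1-\varepsilon,1)$, the matrix $(z-1)(M+\Omega)+A-B$ has a real null vector $u$ with $\|u\|_\infty=1$. For $b=(A-B)\mathbf 1$, the sequence $\mathbf 1+z^ku$ satisfies (2). Its convergence factor is at least $1-\frac32(1-\mu)=1-O(s^{-2})$.

Asymptotically, the worst-case number of steps per digit thus falls from at least order $s^2$ to $O(s)$. For $s=100$, the factor is at most $0.9847$ under (20), against at least $0.9992$ under (3).

**Example 2.** Let

$$A=\begin{pmatrix}1&-0.8\\-0.8&1\end{pmatrix},\qquad\|B\|_2<0.2 .$$

Lemma 1(ii) applies with $\mu=0.8$. The choice (20) is $\alpha=\beta=2$, $\Omega=0.3I$, and it converges globally. However,

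$$(M+\Omega)^{-1}(N+\Omega)=\begin{pmatrix}-1/4&1\\-1/4&3/4\end{pmatrix}.$$

This matrix has spectral norm at least $5/4$, and its entrywise absolute value has spectral radius $(2+\sqrt5)/4>1$. Both conditions in (4) therefore fail for every such $B$.

## 5. Concluding Remarks

For the classes $\mathcal K(\nu,\delta)$ and diagonal $\Omega$, the inequality (11) guarantees global convergence of the NAOR method, with a bound that does not depend on $n$. For $\Omega$ proportional to $D_A$, the region and the rate are sharp. The choice (20) is then within a factor of two of the best gap $1-R$. When $\delta=O(1-\nu)$, it raises this gap from $O(1-\nu)$ to order $\sqrt{1-\nu}$.

Sharpness refers to the whole class, over all orders $n$. An individual equation may converge outside (11), and (4) may apply to pairs that we do not cover. We have not decided the boundary case $2p-1=\sigma(t)$, nor found the exact minimizer of $R(p,t)$. The bound (12) addresses the question of size independence in [5] for fixed $\nu$ and $\delta$. We make no claim about the two test problems of [5], which have $\rho_0>1$.

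## References

1. Rohn, J. A theorem of the alternatives for the equation $Ax+B|x|=b$. *Linear Multilinear Algebra* **2004**, *52*, 421–426.
2. Cottle, R.W.; Pang, J.-S.; Stone, R.E. *The Linear Complementarity Problem*; Academic Press: San Diego, CA, USA, 1992.
3. Hladík, M.; Moosaei, H.; Hashemi, F.; Ketabchi, S.; Pardalos, P.M. An overview of absolute value equations: From theory to solution methods and challenges. *arXiv* **2024**, arXiv:2404.06319.
4. Zhou, H.-Y.; Wu, S.-L.; Li, C.-X. Newton-based matrix splitting method for generalized absolute value equation. *J. Comput. Appl. Math.* **2021**, *394*, 113578.
5. Chen, R.; Peng, X.; Yu, W. An improved convergence theorem of the Newton-based AOR method for generalized absolute value equations. *Symmetry* **2022**, *14*, 1249.
6. Zhao, W.-C.; Shao, X.-H. New matrix splitting iteration method for generalized absolute value equations. *AIMS Math.* **2023**, *8*, 10558–10578.
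7. Li, X.; Chen, C. A generalization of the Newton-based matrix splitting iteration method for generalized absolute value equations. *arXiv* **2023**, arXiv:2309.09520.
8. Sengar, A.K.S.; Kumar, B.; Deepmala. A relaxed maximum-based normal S-iteration method for generalized absolute value equations. *arXiv* **2026**, arXiv:2610.06154.
9. Hadjidimos, A. Accelerated overrelaxation method. *Math. Comp.* **1978**, *32*, 149–157.
10. Cvetković, Lj.; Herceg, D. Convergence theory for AOR method. *J. Comput. Math.* **1990**, *8*, 128–134.
11. Young, D.M. *Iterative Solution of Large Linear Systems*; Academic Press: New York, NY, USA, 1971.
12. Kahan, W. Gauss–Seidel Methods of Solving Large Systems of Linear Equations. Ph.D. Thesis, University of Toronto, Toronto, ON, Canada, 1958.
13. Varga, R.S. *Matrix Iterative Analysis*, 2nd ed.; Springer: Berlin, Germany, 2000.
14. Eiermann, M. Fields of values and iterative methods. *Linear Algebra Appl.* **1993**, *180*, 167–197.
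15. Zames, G. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. *IEEE Trans. Autom. Control* **1966**, *11*, 228–238, 465–476.
16. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
17. Datko, R. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* **1972**, *3*, 428–445.
18. Reichel, L.; Trefethen, L.N. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. *Linear Algebra Appl.* **1992**, *162–164*, 153–185.
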